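\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\def\R{\mathbb{R}} \def\N{\mathcal{N}} \def\K{\mathcal{K}}
\def\rk{\operatorname{rank}} \def\tH{\widetilde{H}}

\title{Quadratic termination freezes the preconditioner\\ of low complexity minimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive Householder Quasi-Newton method of Cipolla, Di Fiore and Zellini keeps in $O(n)$ memory a Hessian approximation built from all previous steps, and terminates on quadratics. It owes its termination to a reflection that hides the approximation from the next gradient. We ask whether a terminating method of this complexity can instead use what it learns. We consider all exact line search methods that carry $N\ge n$ real numbers from step to step and update them by arbitrary semialgebraic rules. If such a method terminates in $n$ steps on an open set of Hessians, then, generically, its first $O(\sqrt N)$ steps fix a symmetric or skew-symmetric preconditioner for the rest of the run. From then on, up to any fixed fraction of the run, it is a block Krylov method with block size $O(N/n)$. Over the whole remaining run, only $O(N/n)$ steps fail to be Krylov steps for that preconditioner. The delay $\sqrt N$ and the block size $N/n$ are both of optimal order.
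\end{abstract}

\section{Introduction}

The $\mathcal{L}$QN methods of \cite{DFLZ} minimize $f:\R^n\to\R$ by applying the $BFGS$ formula to a low complexity matrix $\widetilde B_j$, obtained by projecting the Hessian approximation onto a matrix algebra. In \cite{CDZ} the algebra is rebuilt at every step from a few Householder reflections. The final scheme of that paper, Algorithm~5, has two attractive features. Its $17$ stored vectors summarize the curvature seen in all earlier steps, and with exact line search it minimizes a quadratic in at most $n$ steps.

The second feature is obtained by neutralizing the first. One reflection is spent to make the new gradient $g_{j+1}$ an eigenvector of $\tH_j=\widetilde B_j^{-1}$, so as to satisfy
\begin{equation}\label{suff}
\tH_jg_{j+1}=\beta_jH_0g_{j+1}
\end{equation}
with $H_0=I$. By \cite[Section 6]{CDZ}, condition \eqref{suff} yields the iterates of the Conjugate Gradient (CG) method with preconditioner $H_0$. On a quadratic, therefore, the stored curvature has no effect on the iterates. One may hope that another choice of the reflections, or another way of using the same memory, would avoid this.

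\begin{prob}\label{prob}
Can a method with $O(n)$ memory keep improving its preconditioner during the run, and still have quadratic termination?
\end{prob}

Earlier results on termination prescribe either the update or the search spaces. Nazareth and Nocedal \cite{NN} study CG preconditioned by Quasi-Newton matrices of variable storage. Kolda, O'Leary and Nazareth \cite{KON} give necessary and sufficient conditions for a parametrized family of updates to behave like preconditioned CG. Forsgren and Odland \cite{FO} characterize the Hessian approximations that reproduce the CG directions; see \cite{EF,Bou} for limited memory classes with this property. The theorem of Faber and Manteuffel \cite{FM}, and the multiple recursions of \cite{BM}, concern linear recurrences for given Krylov spaces. Knyazev and Lashuk \cite{KL} show that a badly varying preconditioner can slow CG down to steepest descent. None of these results excludes a terminating method with different search spaces, and to our knowledge Problem~\ref{prob} has not been considered.

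We give a two-part answer. First, we assume only a bound $N$ on the memory, and derive from it the Krylov spaces, the fixed preconditioner and its symmetry (Theorem~\ref{main}). For $N=O(n)$, the preconditioner is frozen after $O(\sqrt n)$ steps, and only $O(1)$ later steps escape it. This gives a converse of \eqref{suff} (Corollary~\ref{cor}). Second, we show that the bounds have the right order (Section~\ref{sharp}). In particular, a $BFGS$-type method with $O(n)$ memory can wait $\sqrt n$ steps, then change its preconditioner by rank about $\sqrt n$, and still terminate.

Bounding real-valued memory through ranks of derivatives is an idea that we take from Abelson \cite{Ab}. For methods with fixed coefficients, memory is measured by ranks of blocks of the coefficient matrix \cite{VGGT}, and Proposition~\ref{second} is a nonlinear relative of that fact. The mirror games of \cite{GS} are a discrete analogue of our setting.

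\section{Notation and preliminaries}

We write pd for real symmetric positive definite, and $\langle\cdot\rangle$ for linear span. For subspaces $R\subseteq\R^m$ and $\Lambda\subseteq\R^k$, the space $R\otimes\Lambda$ consists of the matrices with columns in $R$ and rows in $\Lambda$, and $R^k:=R\otimes\R^k$. Matrices are paired by the trace inner product.

A property is \emph{generic} if it holds outside a semialgebraic set with empty interior, hence almost everywhere. We use the following standard facts \cite{BCR}. Sets defined from semialgebraic ones by quantifiers are semialgebraic, and so a semialgebraic property that holds on a dense set is generic. A semialgebraic map is analytic on each piece of a finite partition of its domain into semialgebraic analytic manifolds. Dimension is computed fiber by fiber.

\subsection{Methods with memory $N$}

Let $f(x)=\frac12x^TAx-b^Tx$ with $A$ pd. We fix $x_0$ and the gradient $g_0\ne0$, and let $A$ vary. A method with memory $N\ge n$ starts from a fixed state $z_0\in\R^N$ and, while $g_j\neq0$, performs
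\begin{equation}\label{alg}
d_j=\delta_j(z_j),\qquad y_j=Ad_j,\qquad z_{j+1}=F_j(z_j,y_j)\in\R^N,
\end{equation}
\[
\lambda_j=-g_j^Td_j/d_j^Ty_j,\qquad x_{j+1}=x_j+\lambda_jd_j,\qquad g_{j+1}=g_j+\lambda_jy_j .
\]
Thus our $y_j$ is the usual difference of gradients divided by $\lambda_j$. A method that uses $g_j$ keeps it in $z_j$.

\begin{assumption}\label{ass}
The maps $\delta_j,F_j$ are semialgebraic. For every $A$ in some open ball of pd matrices, the $d_j$ are descent directions and the method stops after at most $n$ steps.
\end{assumption}

\begin{remark}
Arithmetic operations, roots, comparisons and eigenvalue decompositions are all allowed. Read-only data and the work space used within a step are free of charge. The scheme \eqref{alg} includes $L$-$BFGS$, nonlinear CG, and the $\mathcal{L}^{(k)}$QN methods of \cite{CDZ}; with $h$ reflections the latter have $N=O(hn)$.
\end{remark}

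\begin{definition}
A \emph{process} of dimension $n$ and memory $N$ is a recursion \eqref{alg}, with $\delta_j,F_j$ semialgebraic and analytic on open sets, that produces nonzero $A$-conjugate vectors $d_0,\dots,d_{n-1}$ for every $A$ in a nonempty convex open semialgebraic set $\Omega$ of pd matrices.
\end{definition}

Put $S_{k,l}=\langle d_k,\dots,d_{l-1}\rangle$, $Y_{k,l}=\langle y_k,\dots,y_{l-1}\rangle$, $S_l=S_{0,l}$ and $Y_l=Y_{0,l}$.

\begin{lemma}\label{conj}
Under Assumption~\ref{ass}, the method coincides with a process on a neighborhood of a generic matrix of the ball.
\end{lemma}

\begin{proof}
Set $d_j=0$ after termination, so that $A^{-1}g_0\in S_n$ throughout the ball. Given a nonempty open subset, let $j+1$ be the least index such that $A^{-1}g_0\in S_{j+1}$ on some smaller nonempty open set. That set contains an $A$ with $v=A^{-1}g_0\notin S_j$. For $w\perp S_j$, the matrix $A_\epsilon=A+\epsilon ww^T$ produces the same $d_0,\dots,d_j$. Differentiating $A_\epsilon^{-1}g_0\in S_{j+1}$ gives $(w^Tv)A^{-1}w\in S_{j+1}$. Hence $S_{j+1}\supseteq S_j\oplus A^{-1}S_j^\perp=\R^n$. So $n$ independent directions are produced on a dense set, and therefore on a neighborhood of a generic matrix.

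On such a neighborhood, suppose that $g_{j+1}\perp S_{j+1}$ identically, as is true for $j=n-1$. Take $w\perp S_j$ with $w^Td_j=1$. For $A_\epsilon$ and $i<j$ we get
\[
0=d_i^Tg_j-\frac{g_j^Td_j}{d_j^TAd_j+\epsilon}\,d_i^TAd_j .
\]
As $g_j^Td_j\ne0$, both $d_i^Tg_j$ and $d_i^TAd_j$ vanish. Conjugacy follows by backward induction.

Finally, near a generic $A$ the arguments of each $\delta_j$ and $F_j$ stay in a single manifold on which the map is analytic. Composing with the local nearest point projection onto that manifold extends the map analytically to an open set.
\end{proof}

\subsection{Continuations and variations}

Consider a process, and put $V_k=Y_k^\perp=S_{k,n}$ and $W_k=S_k^\perp=Y_{k,n}$. These two spaces are dual to each other under $w^Tv$, and the transpose of a map $W_k\to V_k$ refers to this duality. Let $\Pi_k$ be the projector onto $V_k$ along $S_k$. The \emph{continuations} of the first $k$ steps form the set
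\[
\Omega_k(A)=\{A'\in\Omega:\ (A'-A)S_k=0\}.
\]
All of them give the same $y_0,\dots,y_{k-1}$, $z_k$ and $d_0,\dots,d_k$. In dual bases of $V_k$ and $W_k$, the maps $A':V_k\to W_k$ fill a convex open set of pd matrices. The steps $k,\dots,n-1$ thus form a process of dimension $n-k$ and memory $N$, which we call the \emph{tail}. When working in a tail we number its steps from $0$.

A dot denotes the derivative along a \emph{variation} $A+\epsilon E$, with $E$ symmetric. Conjugacy gives
\begin{equation}\label{dconj}
\dot d_i^{\,T}y_j+d_i^T\dot y_j=0\qquad(i\ne j).
\end{equation}

\begin{remark}\label{free}
For every $w\in W_j$ there is a symmetric $E'$ with $E'S_j=0$ and $E'd_j=w$. Adding $E'$ to $E$ adds $w$ to $\dot y_j$, and does not affect the derivatives of anything computed before $y_j$.
\end{remark}

\begin{lemma}\label{var}
For each $X=[\xi_0|\cdots|\xi_{k-1}]\in W_k^k$ there is a variation with $\dot y_i-\xi_i\in Y_i$ for $i<k$. The resulting $\dot d_0,\dots,\dot d_{k-1}$ and $\dot z_k$ are linear functions of $X$, and these functions are the same at all $A'\in\Omega_k(A)$.
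\end{lemma}

\begin{proof}
Proceed by induction on $i$, and split $\dot y_i$ along $\R^n=Y_i\oplus W_i$. The first component is determined by \eqref{dconj} from $\dot d_0,\dots,\dot d_{i-1}$ and $y_i$. The second can be made equal to $\xi_i$ by Remark~\ref{free}. The chain rule in \eqref{alg} then determines $\dot z_{i+1}$ and $\dot d_{i+1}$.
\end{proof}

In particular $A\mapsto Y_k$ is a submersion into the Grassmannian. So $Y_k$ ranges over an open set, and \emph{for generic $A$ it has any given property of generic subspaces}. We use this freely, also in tails.

\section{The structure of terminating methods}

\begin{definition}
A matrix $M$ and a subspace $U$ \emph{govern} the steps $k,\dots,L$ after $A$ if, for generic $A'\in\Omega_k(A)$,
\begin{equation}\label{gov}
d_l\in U+MY_{k,l}\qquad(k\le l\le L).
\end{equation}
\end{definition}

The point is that a single pair $(M,U)$, chosen after $k$ steps, serves the whole family of continuations. By induction, \eqref{gov} gives
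\[
x_{l+1}-x_k\in U+(MA')U+\dots+(MA')^{l-k}U .
\]
This is the search space of block CG \cite{OL} with the fixed preconditioner $M$ and starting block $U$. For ordinary CG one can take $M=\Pi_k\Pi_k^T$ and $U=\langle d_k\rangle$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Consider a process of dimension $n$ and memory $N\ge n$. Let $\nu=\lceil\sqrt N\rceil$, $k=11\nu$, and let $q$ be an integer with $300\nu\le q\le n/2$. For generic $A\in\Omega$ there are a symmetric or skew-symmetric matrix $M$ and a subspace $U$, with $\dim U\le CN/q$, such that:
\begin{enumerate}
\item[(i)] $(M,U)$ governs the steps $k,\dots,n-q$ after $A$;
\item[(ii)] if $q=\lfloor n/2\rfloor$, then for generic $A'\in\Omega_k(A)$ all but at most $CN/n$ of the indices $l=k,\dots,n-1$ satisfy $d_l\in S_{k,l}+MY_{k,l}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{conj}, the theorem applies to every method satisfying Assumption~\ref{ass}.

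The idea of the proof is to vary the past in ways that the memory does not record. Future directions must stay conjugate to all these pasts at once. This produces a first pair with $\dim U=O(\nu)$. A second use of the same principle reduces $U$, and a third gives the symmetry. Two lemmas of linear algebra are deferred to the Appendix.

\subsection{Variations that the memory does not record}

For the moment let $k$ be arbitrary. With the notation of Lemma~\ref{var}, put
\[
TX=[\Pi_k\dot d_0|\cdots|\Pi_k\dot d_{k-1}]\in V_k^k,\qquad \K=\{X\in W_k^k:\ \dot z_k=0\}.
\]
Neither $T$ nor $\K$ depends on the continuation, and $\K$ has codimension at most $N$.

\begin{lemma}\label{key}
Let $A'\in\Omega_k(A)$ and $k\le l<n$. Suppose that $X\in\K$ and that the columns of $TX$ are orthogonal to $Y_{k,l}$. Then the variation of $A'$ in Lemma~\ref{var} can be chosen so that
\[
\dot y_k=\dots=\dot y_{l-1}=0,\qquad \dot d_k=\dots=\dot d_l=0 .
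\]
Moreover, the columns of $X$ are orthogonal to $S_{k,l+1}$.
\end{lemma}

\begin{proof}
We have $\dot z_k=0$ and $\dot d_k=0$. Let $k\le j<l$, and suppose that $\dot z_j=0$ and $\dot d_k=\dots=\dot d_j=0$. Then $\dot d_i^{\,T}y_j=0$ for all $i<j$; for $i<k$ this is the hypothesis on $TX$. By \eqref{dconj}, $\dot y_j\in W_j$, and Remark~\ref{free} allows us to make it zero. Then $\dot z_{j+1}=0$ and $\dot d_{j+1}=0$. Finally, for $i<k\le j\le l$, \eqref{dconj} gives $d_j^T\xi_i=d_j^T\dot y_i=-\dot d_j^{\,T}y_i=0$.
\end{proof}

Let $\Theta$ be the adjoint of $T$, and let $\N=\K^\perp$, so that $\dim\N\le N$. In the coordinates and numbering of the tail, whose dimension is $m=n-k$, the last assertion of the lemma reads
\begin{equation}\label{dual}
d_lv^T\in\N+\Theta(Y_l^k)\qquad(0\le l<m,\ v\in\R^k).
\end{equation}
Since the $d_l$ form a basis, it follows that
\begin{equation}\label{onto}
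\N+\operatorname{range}\Theta=\R^{m\times k},\qquad \rk T\ge km-N .
\end{equation}

\subsection{A first preconditioner}

\begin{proposition}\label{first}
Let $m=n-\nu\ge23\nu$. For the tail after $\nu$ steps of any $A\in\Omega$, there are an invertible $M$ and a subspace $U$ with $\dim U<10\nu$ such that, generically, $d_l\in U+MY_l$ for $l\le m-23\nu$.
\end{proposition}

\begin{proof}
We work in the tail, where \eqref{dual} holds with $k=\nu$ and with constant $\Theta,\N$. Choose a matrix of the tail near which the spaces $\N+\Theta(Y_l^\nu)$, $l<\nu$, have constant dimension. Near it there are analytic $\nu\times\nu$ matrices $J_{lh}$ such that, for all $v$,
\[
d_lv^T\equiv\Theta\Big(\sum_{h<l}y_hv^TJ_{lh}\Big)\pmod\N .
\]
Apply Lemma~\ref{var} to the first $\nu$ steps of the tail, and write $\dot d_l=\sum_{h<l}M_{lh}\xi_h$. Extend each $M_{lh}$ from $W_\nu$ to $\R^m$ by zero on $Y_\nu$. Put $\N_1=\N+\Theta(Y_\nu^\nu)$ at the chosen matrix, so that $\dim\N_1\le2\nu^2$. Differentiating the congruence shows that $(M,J)=(M_{lh},J_{lh})$ satisfies
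\begin{equation}\label{tens}
MX\equiv\Theta(XJ)\pmod{\N_1}\qquad\text{for all }X\in\R^{m\times\nu}.
\end{equation}

Let $\mathcal M$ be the linear space of all $M$ that satisfy \eqref{tens} for some $J$. By \eqref{onto}, $\dim\Theta^{-1}(\N_1)=\dim\N_1$. Restricting \eqref{tens} first to $XJ=0$ and then to $MX=0$, we obtain
\begin{equation}\label{dich}
\rk M\cdot(\nu-\rk J)\le2\nu^2,\qquad (m-\rk M)\cdot\rk J\le2\nu^2 .
\end{equation}
Hence every $M\in\mathcal M$ has rank at most $4\nu$ or at least $m-4\nu$.

Let $M_0\in\mathcal M$ have maximal rank. As in \cite{Fl}, every $M\in\mathcal M$ maps $\ker M_0$ into the range of $M_0$, since otherwise $M_0+\epsilon M$ would have larger rank. So the block matrix $[M_{lh}]$ has rank at most $2\nu\rk M_0$. On the other hand, \eqref{onto} applied to the first $\nu$ steps of the tail shows that its rank is at least $\nu(m-\nu)-N>8\nu^2$. Therefore $\rk M_0\ge m-4\nu\ge2m/3$.

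Let $J$ correspond to $M_0$, and let $\Gamma$ be a complement of its row space. By \eqref{dich}, $\dim\Gamma\le3\nu^2/m$. Choose an invertible $M$ with $\rk(M-M_0)\le4\nu$, and put
\[
\N_2=\N_1+\Theta(\R^m\otimes\Gamma)+\big(\operatorname{range}(M-M_0)\big)^\nu,\qquad\dim\N_2\le9\nu^2 .
\]
For any subspace $Y$, an element of $Y^\nu$ has the form $XJ+X'$ with $X\in Y^\nu$ and $X'\in\R^m\otimes\Gamma$. Thus \eqref{dual} and \eqref{tens} give, for every matrix of the tail and all $l$ and $v$,
\[
d_lv^T\in\N_2+(MY_l)^\nu .
\]
Apply Lemma~\ref{sat} to $\N_2$ with $\theta=10\nu$. It gives $\dim\Lambda<\nu$, so we can fix $v\notin\Lambda$. Generically $MY_l$ is a generic subspace of codimension $m-l\ge23\nu\ge2(\theta+\nu)+1$. Hence $d_l\in B_v+MY_l$, and we take $U=B_v$.
\end{proof}

\subsection{Reducing the block}

Suppose now that a process of dimension $m$ satisfies, near $A$ and for the indices under consideration,
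\begin{equation}\label{rep}
d_l=u_l+M\sum_{h<l}\alpha_{lh}y_h,\qquad u_l\in U,\quad\dim U\le r,
\end{equation}
with $M,U$ constant and $u_l,\alpha_{lh}$ analytic.

\begin{lemma}\label{explicit}
Let \eqref{rep} hold near $A$ for $l<t$. Then $U'=\Pi_t(U+MY_t)$ has dimension at most $r$. Let $\widehat M:W_t\to V_t$ be any linear map congruent to $\Pi_tM$ modulo $U'$. There is a subspace $\K'\subseteq W_t^t$ of codimension at most $N+rt$ such that, for all $A'\in\Omega_t(A)$ and $t\le l<m$, the conclusions of Lemma~\ref{key} (with $k=t$) hold for every $X\in\K'$ whose columns are orthogonal to $\widehat M^TY_{t,l}$.
\end{lemma}

\begin{proof}
The space $U+MY_t$ has dimension at most $r+t$ and contains $S_t=\ker\Pi_t$. This proves the first claim. Let $\alpha=[\alpha_{lh}]_{l,h<t}$, with zeros for $h\ge l$. Differentiating \eqref{rep} gives $TX-\widehat MX\alpha^T\in(U')^t$. So $\K'=\{X\in\K:\ TX=\widehat MX\alpha^T\}$ has codimension at most $N+rt$. The matrices $X$ in the statement satisfy the hypothesis of Lemma~\ref{key}.
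\end{proof}

Assume next that $M$ is invertible, $q\ge3r$, $L=m-q$, and that generically $d_l\in U+MY_l$ for $l\le L$. Call $A$ \emph{regular} if $U\cap MY_L=0$. Regular matrices are generic. At each of them \eqref{rep} holds for $l\le L$ by continuity, with unique and analytic coefficients. Since $\Omega_t(A)$ is convex, a generic continuation of a regular matrix is regular.

\begin{proposition}\label{second}
Let $A$ be regular, $t\le L$ and $4t+2\le q$. There is a subspace $\Lambda\subseteq\R^t$ with $\dim\Lambda\le4(N+rt)/q$ such that
\[
a_l:=(\alpha_{l0},\dots,\alpha_{l,t-1})^T\in\Lambda
\]
for all regular $A'\in\Omega_t(A)$ and all $t\le l\le L$.
\end{proposition}

\begin{proof}
As $M$ is invertible, $\Pi_tMW_t+U'=V_t$. So we can choose $\widehat M$ invertible in Lemma~\ref{explicit}. Let $\Lambda$ be given by Lemma~\ref{sat} for the space $(\K')^\perp\subseteq V_t^t$ and $\theta=q/4$. By continuity it suffices to treat a generic $A'$. Then $R=\widehat M^TY_{t,l}$ is a generic subspace of $V_t$, of codimension $m-l\ge q\ge2(\theta+t)+1$.

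Take $X\in\K'$ with columns orthogonal to $R$, and differentiate \eqref{rep} along the variation of Lemma~\ref{key}. Since $\dot d_l=0$ and $\dot y_t=\dots=\dot y_{l-1}=0$, we get $Xa_l\in M^{-1}U+Y_l$. Put
\[
\Delta=(M^{-1}U+Y_l)^\perp\subseteq V_l,\qquad\dim\Delta\ge q-r .
\]
For $c\in\Delta$, the matrix $ca_l^T$ is orthogonal to all these $X$. It therefore lies in $(\K')^\perp+R^t$. If $a_l\notin\Lambda$, Lemma~\ref{sat} gives $\Delta\subseteq B_{a_l}+R$, and so
\[
\dim(\Delta\cap R)>q-r-q/4\ge r .
\]

We show that this is impossible. Applying $\Pi_t$ to \eqref{rep} gives $S_{t,l}\subseteq U'+\widehat MY_{t,l}$. Let $w\in Y_{t,l}$ satisfy $\widehat M^Tw\in\Delta$. Then $w\perp\widehat MY_{t,l}$. If also $w\perp U'$, then $w\perp S_{t,l}$, which forces $w=0$. Hence $\dim(\Delta\cap R)\le\dim U'\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of (i)]
Start from any matrix of $\Omega$, pass to its tail after $\nu$ steps, and take $M,U$ from Proposition~\ref{first}. We use Proposition~\ref{second} with $r=10\nu$ and $L=m-q$. For $t\le20\nu$ its hypotheses hold, and it gives
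\[
\dim\Lambda\le\rho:=\lfloor804\nu^2/q\rfloor .
\]
Since $q\ge300\nu$, the integer $p=3\rho+1$ is at most $10\nu$. Also $L\ge30\nu$.

Set $t=10\nu$. A generic $A$ of the tail is regular and satisfies $U\cap V_t=0$; fix such an $A$. Put
\[
G=U+M\Big\{\sum_{h<t}a_hy_h:\ a\in\Lambda\Big\},\qquad U_1=G\cap V_t .
\]
Then $\dim U_1\le\rho$. Let $\pi$ be a projector onto $V_t$ that vanishes on a complement of $U_1$ in $G$, and let $M_1=\pi M|_{W_t}$. Applying $\pi$ to \eqref{rep}, we find for all regular $A'\in\Omega_t(A)$
\begin{equation}\label{small}
d_l\in U_1+M_1\sum_{t\le h<l}\alpha_{lh}y_h\qquad(t\le l\le L).
\end{equation}

It remains to symmetrize $M_1$. Fix a regular $A'\in\Omega_t(A)$, and put $t'=t+p$, $R=Y_{t,t'}$ and $D=S_{t,t'}$. By \eqref{small}, $D\subseteq U_1+M_1R$, so
\begin{equation}\label{low}
\dim(D+M_1R)\le p+\rho .
\end{equation}
Apply Proposition~\ref{second} again, at $A'$ and with $t'$ in place of $t$. Together with \eqref{small} it gives a subspace $U_2$, with $\dim U_2\le2\rho$, such that for all regular matrices of $\Omega_{t'}(A')$
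\[
D':=S_{t',t'+p}\subseteq U_2+M_1R',\qquad R':=Y_{t',t'+p}.
\]
As $\dim D'=p$, the space $M_1R'$ has dimension at most $2\rho$ modulo $D'$. Since $D'\perp R$, the bilinear form $w^TM_1w'$ has rank at most $2\rho$ on $R\times R'$. Here $\dim R=p$, and $R'$ ranges over an open set of $p$-dimensional subspaces of $W_{t'}$. Hence the same bound holds on $R\times W_{t'}$. The annihilator of $W_{t'}$ in $V_t$ is $D$, so $M_1^TR$ has dimension at most $2\rho$ modulo $D$. With \eqref{low},
\[
\dim(M_1R+M_1^TR)\le p+3\rho<2p .
\]

As $A'$ varies, $R$ ranges over an open set of $p$-dimensional subspaces of $W_t$. Let $M_\pm=(M_1\pm M_1^T)/2$. By Lemma~\ref{lld}(b), a nontrivial combination of $M_+$ and $M_-$ has rank at most $2p-1$. Taking its symmetric and skew-symmetric parts, we see that one of $M_\pm$ has rank at most $4p-2$. Remove that part from $M_1$ and add its range to $U_1$. The new subspace has dimension at most $13\rho+2=O(N/q)$, and \eqref{small} still holds.

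Return to the original coordinates, where $k=\nu+t$, and extend the matrix by zero on $Y_k$. It remains symmetric or skew-symmetric. We have proved (i) for a dense set of $A\in\Omega$. This property of $A$ is semialgebraic, so it is generic.
\end{proof}

\begin{proof}[Proof of (ii)]
Take the pair just obtained, with $r=\dim U=O(N/n)$. Work in the tail after $k$ steps, of dimension $m=n-k$, and put $t=m-q\ge n/3$. Near a generic matrix of the tail, \eqref{rep} holds for $l<t$ with analytic coefficients. Use Lemma~\ref{explicit} there with $\widehat M=\Pi_tM|_{W_t}$, for which $\widehat M^T=\pm\widehat M$. For $t\le l<m$ and $R=\Pi_tMY_{t,l}$, it gives
\[
S_{t,l+1}^{\,t}\subseteq(\K')^\perp+R^t .
\]
So $S_{t,l+1}$ has dimension at most $N/t+r$ modulo $R$. Moreover $R\subseteq S_t+MY_l$ and $S_t\subseteq U+MY_t$. With $e=2r+N/t=O(N/n)$ we obtain
\begin{equation}\label{defect}
\dim(S_{l+1}+MY_l)\le\dim MY_l+e\le l+e\qquad(l<m),
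\end{equation}
where the case $l<t$ follows directly from (i). Taking $l=m-1$ shows that $\rk M\ge m-e$.

For $l<m-2e$, the space in \eqref{defect} is therefore too small to contain the range of $M$. It is fixed by the first $l$ steps, after which $y_l$ varies in an open subset of $W_l$, and $W_l+Y_l=\R^m$. So generically it does not contain $My_l$. In passing from $S_l+MY_l$ to $S_{l+1}+MY_{l+1}$, the dimension thus grows by $2$ if $d_l\notin S_l+MY_l$, and by $1$ otherwise. By \eqref{defect}, the first case occurs at most $e$ times with $l<m-2e$. At most $2e$ indices remain.
\end{proof}

\section{Consequences for $BFGS$-type methods}

The $BFGS$-type methods of \cite[Algorithm 4]{CDZ} take $d_{l+1}=-H_{l+1}g_{l+1}$, where $H_{l+1}$ is the inverse $BFGS$ update of a pd matrix $\tH_l$. With exact line search this gives
\begin{equation}\label{bfgs}
d_{l+1}\in-\tH_lg_{l+1}+\langle d_l\rangle .
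\end{equation}

\begin{corollary}\label{cor}
Consider a $BFGS$-type process, and a pair $(M,U)$ that governs the steps $k,\dots,L$ after $A$, for instance the pair of Theorem~\ref{main}. For generic $A'\in\Omega_k(A)$ and $k\le l<L$,
\[
\tH_lg_{l+1}\in U+M\langle g_k,\dots,g_{l+1}\rangle .
\]
If $\tH_l$ is a function of $z_l$, that is, if it is chosen before $g_{l+1}$ is known, then for some scalar $c_l$ the bilinear form $\tH_l-c_lM$ has rank at most $\dim U+2$ on $W_l$.
\end{corollary}

\begin{proof}
By \eqref{gov} and \eqref{bfgs}, $\tH_lg_{l+1}\in U+MY_{k,l+1}$, which implies the first claim. For the second, put $G=\Pi_l(U+MY_{k,l}+\langle\tH_lg_l\rangle)$. Since $S_{k,l}\subseteq U+MY_{k,l}$, we have $\dim G\le\dim U+1$. Vary the matrix near $A'$ in $\Omega_l(A')$. Then $y_l$ ranges over an open subset of $W_l$, and $\Pi_l\tH_ly_l\in G+\langle\Pi_lMy_l\rangle$. Apply Lemma~\ref{lld}(a) modulo $G$; if $\Pi_lM$ vanishes modulo $G$ on $W_l$, take $c_l=0$.
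\end{proof}

\begin{remark}
The first claim shows that the sufficient condition \eqref{suff} is also necessary, up to earlier gradients, a fixed subspace of dimension $O(N/q)$, and a delay of $O(\sqrt N)$ steps in the choice of $H_0$. The second applies, for example, when $\widetilde B_l$ lies in a fixed algebra and is computed before the line search. Note that $W_l$ contains all future gradients. On that space, everything learned after step $k$ amounts to a scaling and a correction of rank $O(N/q)$.
\end{remark}

\section{How far the bounds can be attained}\label{sharp}

In this section $L=\lceil n/2\rceil$, $n\ge12$, and $M$ is an arbitrary matrix. We first show that the choice of the preconditioner can be postponed for a number of steps of order $\sqrt N$.

\begin{proposition}\label{delay}
For $1\le k\le n/4$ there is a $BFGS$-type method with memory $N=3n+(2k+1)^2$ that terminates on every pd quadratic, and for which every pair governing the steps $k,\dots,L$ has $\dim U\ge k/2-5$.
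\end{proposition}

\begin{proof}
Take $d_0=-g_0$ and $\tH_j=I$ for $j\le k$, and record the first $2k+1$ coordinates of the gradients. With $e_i$ the coordinate vectors, put
\[
Z=\langle e_1,\dots,e_{2k+1}\rangle\cap\langle g_0,\dots,g_k\rangle^\perp .
\]
This space is fixed by the first $k$ steps, lies in $W_k$, and has dimension between $k$ and $2k+1$. Let $P$ be the orthogonal projector onto $Z\cap g_{k+1}^\perp$, and let $\tau=d_k^Ty_k>0$. For $j>k$ take $\tH_j=H:=I+\tau P$. The state consists of $x_j,g_j,d_j$ and the recorded coordinates, which are later overwritten by the leading block of $H$. Since $Hg_j=g_j$ for $j\le k+1$, the entire run coincides with CG preconditioned by $H$. Hence it terminates, and Lemma~\ref{conj} applies.

Let $(M,U)$ govern the steps $k,\dots,L$, with $r=\dim U<k/2-5$. Take two generic continuations with $\tau'\ne\tau''$, and let $H',H''$ be their matrices. By Corollary~\ref{cor} with $l=k+1$, the forms $H'-c'M$ and $H''-c''M$ have rank at most $r+4$ on $W_k$. In particular $c''\ne0$. With $\gamma=c'/c''$, the form $H'-\gamma H''$ has rank at most $2r+8<k-2$ on $W_k$.

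This form equals $(1-\gamma)I$ on $W_k\cap Z^\perp$. It equals $(1+\tau'-\gamma(1+\tau''))I$ on the intersection of the ranges of the two projectors. Both spaces have dimension at least $k-2$, and the two scalars cannot both vanish. This is a contradiction.
\end{proof}

For $4n\le N\le n^2/4$ and large $n$ we may take $k$ of order $\sqrt N$. The block required after $k$ steps is then of order $\sqrt N$, far above $N/n$ when $N=o(n^2)$. Next we show that a block of order $N/n$ may be needed however long one waits within the first quarter of the run.

\begin{proposition}\label{block}
For $1\le p\le n/12$ there is a process with memory $O(pn)$ for which, whenever $k\le n/4$, every pair governing the steps $k,\dots,L$ has $\dim U\ge p$.
\end{proposition}

\begin{proof}
We use the band Lanczos process \cite{Ru} in the $A$ inner product. Obtain $d_j$ by $A$-orthogonalizing against $S_j$ the vector $e_{j+1}$ if $j<p$, and the vector $y_{j-p}$ otherwise. There is no breakdown near $I+\frac14(K+K^T)$, where $K$ shifts coordinates by $p$ places. Since $y_i\in S_{i+p+1}$, only the last $2p$ pairs $(d_i,y_i)$ are needed. Up to signs, the $d_j$ are descent directions for generic $g_0$.

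The space $S_{k+p}=\langle e_1,\dots,e_p\rangle+Y_k$ is fixed by the first $k$ steps, and hence so is $U_*=S_{k,k+p}=\Pi_kS_{k+p}$. If $(M,U)$ governs the steps $k,\dots,L$, then $U_*\subseteq U+MR$ for an open set of $(p-1)$-dimensional subspaces $R\subseteq W_k$. Suppose that $\dim U<p$. Since $d_k,\dots,d_L$ are independent, $M|_{W_k}$ has rank at least $n/4-p\ge2p$ modulo $U$. Two generic subspaces $R,R'$ therefore satisfy $(U+MR)\cap(U+MR')=U$. So $U_*\subseteq U$, although $\dim U_*=p$.
\end{proof}

\section{Conclusions and future works}

Problem~\ref{prob} has a negative answer, with a sharp exception. A terminating method with $O(n)$ memory may learn its preconditioner during its first $O(\sqrt n)$ steps. Afterwards it is tied to that preconditioner, apart from $O(1)$ steps. Thus the freezing caused by the third reflection in \cite{CDZ} cannot be avoided, beyond this initial phase, by any other choice of a bounded number of reflections.

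The result concerns exact arithmetic, exact line search and generic Hessians. It says nothing about thin families, such as Hessians known to lie in a given algebra, or about methods that give up termination. We have not optimized the constants, and in its present form the theorem is of asymptotic interest. We do not know whether (i) holds up to the last step with $\dim U=O(N/n)$; for the final steps we have only (ii). Nor do we know whether the theorem extends to all linear solvers that use $n$ products with $A$, without line searches.

\section{Appendix: two lemmas on spaces of matrices}

\begin{lemma}\label{sat}
Let $\N\subseteq\R^{m\times k}$ be a subspace and let $\theta>0$. There are a subspace $\Lambda\subseteq\R^k$ with $\dim\Lambda\le\dim\N/\theta$ and, for each $v\notin\Lambda$, a subspace $B_v\subseteq\R^m$ with $\dim B_v<\theta$, with the following property. If $R$ is a generic subspace of codimension $q\ge2(\theta+k)+1$, then for all $v\notin\Lambda$ and all $d$,
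\[
dv^T\in\N+R^k\quad\Longrightarrow\quad d\in B_v+R .
\]
\end{lemma}

\begin{proof}
Among the subspaces with $\dim(\N\cap(\R^m\otimes\Lambda))\ge\theta\dim\Lambda$, choose $\Lambda$ of largest dimension. Let $P$ be the orthogonal projector onto $\Lambda^\perp$, and let $\overline\N=\N P$. For every nonzero $\Gamma\subseteq\Lambda^\perp$, maximality gives
\[
\dim\big(\overline\N\cap(\R^m\otimes\Gamma)\big)=\dim\big(\N\cap(\R^m\otimes(\Lambda+\Gamma))\big)-\dim\big(\N\cap(\R^m\otimes\Lambda)\big)<\theta\dim\Gamma .
\]
In particular $B_v=\{u:\ u(Pv)^T\in\overline\N\}$ has dimension less than $\theta$. Grouping matrices by their row space, we also see that the matrices of rank $j\ge1$ in $\overline\N$ form a set of dimension less than $j(\theta+k)$.

Write $R=\ker Q$ with $Q\in\R^{q\times m}$. For a fixed $X$ of rank $j\ge2$, the condition $\rk QX\le1$ defines a set of matrices $Q$ of codimension $(j-1)(q-1)\ge j(\theta+k)$. Hence, for generic $Q$, every $X\in\overline\N$ with $\rk QX\le1$ has rank at most one.

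Now let $dv^T\in\N+R^k$ with $Qd\ne0$; the case $Qd=0$ is trivial. Some $X\in\overline\N$ satisfies $QX=(Qd)(Pv)^T$. It has rank one, so $X=u(Pv)^T$ with $u\in B_v$ and $Qu=Qd$.
\end{proof}

The second lemma is a standard fact on locally linearly dependent operators; see \cite{BS}.

\begin{lemma}\label{lld}
Let $B_1,B_2$ be linear maps between the same finite-dimensional real spaces.
\begin{enumerate}
\item[(a)] If $B_1\ne0$ and $B_1w,B_2w$ are dependent for all $w$ in a nonempty open set, then $\rk(B_2-cB_1)\le1$ for some $c$.
\item[(b)] If $\dim(B_1R+B_2R)<2p$ for all $R$ in a nonempty open set of $p$-dimensional subspaces, then some nontrivial combination of $B_1,B_2$ has rank at most $2p-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both hypotheses say that certain minors vanish, so they extend to all vectors and to all $p$-tuples of vectors, respectively.

(a) Choose $w_0$ with $B_1w_0\ne0$, and $c$ such that $B=B_2-cB_1$ annihilates $w_0$. Then $B_1(w_0+\epsilon w)\wedge Bw=0$ for all $w$ and $\epsilon\ne0$. Letting $\epsilon\to0$ gives $Bw\in\langle B_1w_0\rangle$.

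(b) Choose $w_1,\dots,w_j$, with $j$ maximal, such that the $2j$ vectors $B_1w_i,B_2w_i$ are independent. Then $j<p$. Modulo their span, either $B_1$ vanishes or (a) applies. So a nontrivial combination has rank at most $2j+1\le2p-1$.
\end{proof}

\end{document}
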